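# A Transformational Characterization of Equivalent Causal Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal formula is built from observational and interventional probabilities by products, quotients and sums over states. Fix an acyclic causal graph, possibly with hidden confounders. Call two formulas equivalent if they agree in every strictly positive model of the graph, over finite state spaces of all sizes. We prove that two formulas are equivalent exactly when they are connected by local transformations: the rules of the do-calculus and elementary rules of probability, algebra and summation. The do-calculus is therefore complete for all equations between such formulas. The proof rests on a unique factorization theorem, which also yields an algorithm that decides equivalence, and hence decides whether a proposed formula identifies a causal effect. Both problems are polynomial-time Turing equivalent to graph isomorphism.

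## 1 INTRODUCTION

A Bayesian network structure determines a formula: the product of the conditional probabilities of the nodes given their parents. Chickering (1995) showed that equivalent structures are connected by reversals of covered edges. Each reversal is one use of Bayes' rule,

$$p(x\mid \pi)\,p(y\mid x,\pi)=p(y\mid \pi)\,p(x\mid y,\pi).$$

His result can thus be read as a completeness theorem: one local rule accounts for every identity between two such products.

The formulas of causal inference are richer. The front-door equation

$$p(y\mid do(x))=\sum_m p(m\mid x)\sum_{x'}p(y\mid x',m)\,p(x') \qquad (1)$$

contains an intervention, nested sums and two copies of one variable, and its truth depends on a graph. Other estimands divide by sums and then sum again. Such equations are derived with the do-calculus of Pearl (1995). Huang and Valtorta (2006) and Shpitser and Pearl (2006) proved that the calculus derives *some* formula for each effect that is identifiable from the observational distribution. This leaves open whether it derives *every* correct formula. Freni et al. (2026) raise that question. They also ask whether the correctness of a given formula can be decided, and note that derivability might be undecidable.

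We make two contributions. The first is a transformational characterization of equivalent formulas. For any acyclic graph with hidden confounders, an equation that holds in all strictly positive finite models can be derived by the do-calculus and elementary manipulations. Both sides may contain interventions and arbitrarily nested sums and quotients, and neither side need be identifiable. The reason is that every formula factors uniquely into certain *prime* formulas.

The second contribution is an algorithm that computes this factorization in polynomial time, apart from graph isomorphism tests. It decides equivalence in quasipolynomial time and shows that every true equation has a derivation of polynomial length. We also reduce graph isomorphism to the equivalence problem. For strictly positive models with unrestricted finite state spaces, these results answer both questions of Freni et al.

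Section 2 fixes the language and the transformations. Section 3 gives the characterization and its consequences, and Section 4 treats the decision problem. The main lemma, which says that primes satisfy no relations, is proved in the Appendix.

## 2 NOTATION

A *causal graph* $\mathcal G$ on a finite set $V$ has directed and bidirected edges and no directed cycle. A pair of nodes may carry an edge of each kind. We write $pa(S)$ for the set of parents of members of $S$.

A *model* of $\mathcal G$ has a variable for each node and an independent hidden variable for each bidirected edge. All state spaces are finite and nonempty. Each hidden variable has a strictly positive distribution. Each node $v$ has a strictly positive conditional distribution $\theta_v$ given its parents and the hidden variables of its bidirected edges. An intervention $do(x)$ deletes the factors $\theta_v$ of the intervened nodes and fixes their states. We write $N_v$ for the number of states of $v$.

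For each $v$ there are infinitely many *indices of type $v$*. These are symbols that range over the states of $v$, such as $x$ and $x'$ in Equation 1. A *term* is an expression $p(y\mid do(x),z)$, where $x,y,z$ are possibly empty sets of indices and no type occurs twice. *Formulas* are built from terms and the constant $1$ by products $\varphi\psi$, inverses $\varphi^{-1}$ and sums $\sum_i\varphi$. A formula *touches* an index if the index is free in it. Given a model and an assignment of states to indices, every formula has a positive real value.

**Definition 1** *Formulas $\varphi$ and $\psi$ are equivalent in $\mathcal G$, written $\varphi\approx\psi$, if they have the same value for every model of $\mathcal G$ and every assignment.*

The sizes $N_v$ vary with the model. Fixing them can create further identities. For example,

$$\sum_x p(x)^{-2}=\Big(\sum_x p(x)^2\Big)\Big(\sum_x p(x)^{-1}\Big)^2$$

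holds for a binary variable but fails for the distribution $(\frac12,\frac14,\frac14)$. Our results do not cover identities that depend on a fixed number of states.

We use two earlier theorems. Two dags are equivalent if they represent the same distributions. An edge $i\to j$ is *covered* if the parents of $j$ are exactly $i$ and the parents of $i$.

**Theorem 1** *[Chickering, 1995] Two dags are equivalent if and only if they are connected by a sequence of covered edge reversals.*

Let $\mathcal G_{\overline X\underline Z}$ be $\mathcal G$ without the edges that have an arrowhead in $X$ and without the directed edges that leave $Z$. Separation means d-separation, with each bidirected edge read as a hidden common parent.

**Theorem 2** *[Pearl, 1995] Let $X,Y,Z,W$ be disjoint. Each rule below is valid when $X\cup W$ separates $Y$ from $Z$ in the graph indicated.*

1. $p(y\mid do(x),z,w)=p(y\mid do(x),w)$, *in $\mathcal G_{\overline X}$.*
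2. $p(y\mid do(x,z),w)=p(y\mid do(x),z,w)$, *in $\mathcal G_{\overline X\underline Z}$.*
3. $p(y\mid do(x,z),w)=p(y\mid do(x),w)$, *in $\mathcal G_{\overline{X\cup Z'}}$, where $Z'$ consists of the members of $Z$ that are not ancestors of $W$ in $\mathcal G_{\overline X}$.*

**Definition 2** *A local transformation applies one of the following to a subformula, in either direction.*

- **T1.** *A law of commutative groups, for products, inverses and $1$.*
- **T2.** *Renaming a bound index to a fresh index of the same type; $\sum_i\sum_j\varphi=\sum_j\sum_i\varphi$; or $\sum_i(\varphi\psi)=\varphi\sum_i\psi$ when $\varphi$ does not touch $i$.*
- **T3.** $p(y\mid do(x),z)=p(y,z\mid do(x))/p(z\mid do(x))$; $\ \sum_i p(i,y\mid do(x))=p(y\mid do(x))$; *or* $p(\emptyset\mid do(x))=1$.
- **T4.** *A rule of Theorem 2.*

*We write $\varphi\rightleftharpoons\psi$ if a finite sequence of local transformations turns $\varphi$ into $\psi$.*

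Every transformation preserves values, so $\varphi\rightleftharpoons\psi$ implies $\varphi\approx\psi$.

## 3 THE CHARACTERIZATION AND ITS CONSEQUENCES

We prove the converse by transforming each formula into a normal form. Sections 3.1 and 3.2 then apply the result.

The normal form is assembled from the c-factors of Tian and Pearl (2002). For $S\subseteq V$ and a choice of one index of each type in $S\cup pa(S)$, let

$$Q[S]=p\big(x_S\mid do(x_{pa(S)\setminus S})\big),\qquad Q[\emptyset]=1 .$$

We call $Q[S]$ a *block* if $S$ is nonempty and is connected by the bidirected edges within it. Different choices of indices give different blocks. The identities in the next lemma are due to Tian and Pearl, and their derivability appears in the two completeness proofs of 2006. We include a short argument.

**Lemma 1**

(a) *$p(y\mid do(x))\rightleftharpoons\sum_r Q[V\setminus X]$, where $r$ has a fresh index of each type outside $X\cup Y$.*

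(b) *$Q[S]\rightleftharpoons\prod_k Q[S_k]$, where the $S_k$ are the bidirected components of the subgraph induced by $S$.*

(c) *If $v\in S$ has no child in $S$, then $\sum_{x_v}Q[S]\rightleftharpoons Q[S\setminus v]$.*

**Proof:** Suppose $T$ is disjoint from $S$ and contains $X_0=pa(S)\setminus S$. In $\mathcal G_{\overline T}$, a path from $T\setminus X_0$ to $S$ that is open given $X_0$ has no collider. It is therefore directed, and it must enter $S$ from $X_0$, which is impossible. So Rule 3 gives $p(x_S\mid do(x_T))\rightleftharpoons Q[S]$. Together with T3, this proves (a) and (c).

For (b), it suffices to treat a partition $S=A\cup B$ with no bidirected edge between the parts. Let $T=V\setminus S$ and fix a topological order. By T1 and T3,

$$p(x_S\mid do(x_T))\rightleftharpoons\prod_{v\in S}p(x_v\mid do(x_T),x_{S_{<v}}).$$

Let $v\in A$. Consider a shortest path from $v$ to $B_{<v}$ in $\mathcal G_{\overline T\underline{B_{<v}}}$ that is open given $T\cup A_{<v}$. Each interior node is an ancestor of an endpoint or of the conditioning set, so it lies in $T\cup A_{<v}$. It is then a collider, and so lies in $A_{<v}$. The path has an arrowhead at $v$, because the next node is earlier. It also has one at its other end, because no directed edge leaves $B_{<v}$. It is thus a bidirected path from $A$ to $B$ within $S$, a contradiction. Hence Rule 2 turns the observation of $B_{<v}$ into an intervention.

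Rule 3 then inserts an intervention on $B_{>v}$. Indeed, in $\mathcal G_{\overline{T\cup B}}$ a path from $B_{>v}$ to $v$ starts along directed edges. Its first collider is later than $v$ and is not an ancestor of the conditioning set.

The factor for $v$ has become $p(x_v\mid do(x_{T\cup B}),x_{A_{<v}})$. These factors multiply to $Q[A]$. The same argument applies to $B$. $\square$

A *monomial* in a collection of formulas is a product of nonzero integer powers of distinct members. The empty product is $1$. A member with exponent $e$ counts as $|e|$ factors, in the numerator or the denominator according to the sign of $e$.

Let $K$ be a finite set of indices and $m$ a monomial. Form the bipartite graph that joins each factor of $m$ to the members of $K$ that it touches. We call $(K,m)$ *connected* if this graph is nonempty and connected. An index $k\in K$ is *barren* if exactly one factor touches it, this factor is a block $Q[S]$ in the numerator, and the type of $k$ lies in $S$ and has no child in $S$.

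**Definition 3** *Primes are defined by induction on their depth.*

- *A prime of depth $0$ is a formula $\sum_i 1$.*
- *A prime of depth $1$ is a formula $\sum_K m$, where $m$ is a nonempty product of blocks with positive exponents, $(K,m)$ is connected, and no member of $K$ is barren. When $K=\emptyset$, this is a single block.*
- *For $d\ge1$, a prime of depth $d+1$ is a formula $\sum_L m$, where $L\neq\emptyset$, $m$ is a monomial in primes of depth at most $d$, $(L,m)$ is connected, and every member of $L$ is touched by a denominator factor of depth $d$.*

*Primes are regarded as equal if they differ only in the names of bound indices, the order of factors and the order of consecutive sums, at any level of nesting.*

For example, in the graph $A\to B$ the marginal $p(b)$ is equivalent to the depth-one prime $D(b)=\sum_a p(a)\,p(b\mid do(a))$. The formula $\sum_b p(a'\mid b)\,p(b\mid a)$ is equivalent to

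$$p(a')\cdot\sum_b \frac{p(b\mid do(a'))\;p(b\mid do(a))}{D(b)},$$

which is a block times a prime of depth two.

Monomials in primes are closed under products and inverses. The following procedure handles sums.

**Algorithm Sum-Out**$(K,m)$
**Input:** A set of indices $K$ and a monomial $m$ in primes
**Output:** A monomial in primes that is derivable from $\sum_K m$

1. While some numerator factor of $m$ is not a block, replace it by its summand and add its summation indices, freshly renamed, to $K$. Cancel equal primes from the numerator and denominator.
2. If some $k\in K$ is barren, remove it by Lemma 1(c), split the result into blocks by Lemma 1(b), and go to 1.
3. Define the *level* of each $k\in K$ as the largest depth of a denominator factor that touches it, or $0$ if there is none.
4. For each level $d$ in increasing order, and each connected component $(K',m')$ formed by the indices of level $d$ and the factors that touch them:
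   - Replace $m'$ in $m$ by the single factor $\sum_{K'}m'$, and remove $K'$ from $K$.
   - If the new factor equals a denominator factor, cancel the two and go to 1.
5. Output $m$.

**Lemma 2** *Algorithm Sum-Out is correct. Consequently, every formula can be transformed into a monomial in primes.*

**Proof:** Each step changes $\sum_K m$ by local transformations. We check that each factor created in Step 4 is prime.

At level $0$, no denominator touches $K'$. Either $m'=1$ and the new factor has depth $0$, or $m'$ is a product of blocks with no barren index and the new factor has depth $1$.

At level $d\ge1$, the factors of $m'$ are blocks, denominators of depth at most $d$, and primes created at lower levels. All have depth at most $d$. The cancellations ensure that no prime occurs with both signs. Each $k\in K'$ was touched in Step 3 by a denominator of depth $d$. That denominator touches no index of lower level, so it has not been absorbed and belongs to $m'$. The new factor is therefore a prime of depth $d+1$.

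For termination, let $Q[S]$ have size $|S|$, and let $\sum_K m$ have size $|K|$ plus the total size of its factors. Opening and forming sums preserve the size of $\sum_K m$, and cancellation reduces it. Each return to Step 1 follows a strict decrease.

Finally, T3 and Lemma 1 turn each term into a quotient of two sums of products of blocks. The last claim now follows by induction on the formula. $\square$

The next lemma is the core of the paper. Its proof occupies the Appendix.

**Lemma 3** *Distinct monomials in primes are linearly independent over $\mathbb R$, as functions of the model and the assignment.*

**Theorem 3** *Let $\mathcal G$ be any causal graph. Every formula is equivalent to exactly one monomial in primes, called its normal form. Moreover, the following conditions are equivalent:*

1. *$\varphi$ and $\psi$ agree in every strictly positive finite model of $\mathcal G$, that is, $\varphi\approx\psi$.*
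2. *$\varphi$ and $\psi$ have the same normal form.*
3. *$\varphi\rightleftharpoons\psi$.*

**Proof:** Lemma 2 gives existence and Lemma 3 gives uniqueness, so Condition 1 implies Condition 2. Under Condition 2, transform $\varphi$ into the common normal form and then reverse the transformations for $\psi$. This gives Condition 3, which implies Condition 1. $\square$

Lemma 3 also settles linear identities, such as those between contrasts of effects. A combination $\sum_k a_k\varphi_k$ with real coefficients vanishes identically if and only if the coefficients of each normal form add to zero.

### 3.1 OTHER CLASSES OF MODELS

Our models have one hidden variable per bidirected edge, but this choice does not matter. Let $\mathcal D$ be any dag on $V$ and some hidden nodes. Its *latent projection* has $a\to b$ when $\mathcal D$ has a directed path from $a$ to $b$ with hidden interior. It has $a\leftrightarrow b$ when some hidden node has such paths to both $a$ and $b$.

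**Theorem 4** *Let $\mathcal G$ be the latent projection of $\mathcal D$. Two formulas agree in all strictly positive finite Bayesian networks on $\mathcal D$ if and only if they are equivalent in $\mathcal G$.*

**Proof:** **(if)** Latent projection commutes with the edge deletions of Theorem 2 and preserves separation among observed nodes (see Richardson et al., 2023). Every local transformation is therefore valid for $\mathcal D$, and Theorem 3 applies.

**(only if)** Take a model of $\mathcal G$. Generate the hidden variable of each bidirected edge at a hidden node of $\mathcal D$ that witnesses the edge. Let every hidden node also record the states of its parents. Each observed node can then read all the arguments of its $\theta_v$, so $\mathcal D$ reproduces every interventional distribution of the model. Approximate its tables by positive ones. All terms have positive limits, so the equation passes to the limit. $\square$

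The characterization also extends to densities. In a *bounded continuous model*, all variables take values in $[0,1]$, and all the defining densities are measurable and bounded away from zero and infinity. Sums are read as integrals.

**Theorem 5** *Two formulas agree almost everywhere in every bounded continuous model of $\mathcal G$ if and only if their normal forms agree apart from primes of depth $0$.*

**Proof:** **(if)** Here $Q[S]$ is the expectation of $\prod_{v\in S}\theta_v$ over the hidden variables. By Fubini's theorem, T1–T3 and the identities of Lemma 1 hold pointwise. These suffice to reach the normal form, and primes of depth $0$ have value $1$.

**(only if)** Divide $[0,1]$ into equal intervals to turn any finite model into one with piecewise constant densities. This multiplies each formula by a product of powers of the $N_v$, with exponents that depend only on the formula. Hence $\varphi/\psi$ is equivalent to a monomial in primes of depth $0$, and Theorem 3 applies. $\square$

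### 3.2 COVERED EDGES AND HIDDEN NODES

We next extend Theorem 1 to networks with hidden and repeated variables. A *sampling network* $H$ is a dag whose nodes are indices, such that each node $i$ and its parents $\Pi_i$ have pairwise distinct types. Some nodes are hidden and the others are visible. Given a joint distribution $p$ on $V$, draw each node from the corresponding conditional of $p$. The visible nodes then have the distribution

$$\varphi_H=\sum_{\text{hidden}}\ \prod_i p(i\mid\Pi_i).$$

The operations in the next theorem are special cases of those that Shachter (1986) uses to evaluate influence diagrams.

**Theorem 6** *Let $H$ and $H'$ be sampling networks with the same visible nodes. Then $\varphi_H=\varphi_{H'}$ for every strictly positive $p$ on finite state spaces if and only if $H$ and $H'$ are connected by covered edge reversals, insertions and deletions of childless hidden nodes, and renamings of hidden nodes.*

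**Proof:** The operations preserve $\varphi_H$, and a covered reversal keeps the types within each family distinct.

For the converse, use the operations to give each network as few nodes as possible. Let $\mathcal G$ have all bidirected edges and no directed edges. Its blocks are the nonempty marginals of $p$, and $\varphi_H\approx\varphi_{H'}$ in $\mathcal G$. Let $m_H$ be the monomial $\prod_i p(i,\Pi_i)/p(\Pi_i)$ after cancellation. Covered reversals leave it unchanged.

We claim that every hidden node $k$ is touched by a denominator of $m_H$. Suppose not. By minimality $k$ has a child. Let $c$ be its first child in a topological order. Then $p(\Pi_c)$ must cancel against the family of $k$ or the family of a child of $k$. In the second case that child would precede $c$. So the first case holds, and $k\to c$ is covered. Reversing this edge removes a child of $k$. By repetition $k$ becomes childless, contrary to minimality.

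Thus every hidden node has level $1$, and Sum-Out merely groups the factors of $m_H$ into components. The same holds for $H'$. By Theorem 3, $m_H=m_{H'}$ after a renaming of hidden nodes.

Now regard the nodes as distinct variables. For every positive joint distribution $q$ on them, $\prod_i q(i\mid\Pi_i)$ is the same for both dags. This is the standard imset argument (Studený, 2005). The dags therefore represent the same positive distributions and, by taking limits, the same distributions. Theorem 1 completes the proof. $\square$

## 4 VERIFYING FORMULAS

The *verification problem* asks whether a given formula without interventions is equivalent to a given effect $p(y\mid do(x))$. It arises whenever an estimand has been simplified, derived by hand, or carried over from another graph.

Freni et al. (2026) give a randomized test that is almost surely correct relative to a regular parametric family. Tikka and Karvanen (2017) and Lodato et al. (2026) give sound procedures for removing sums from formulas. Chen and Mooij (2026) prove that the individual rules of a causal calculus for ancestral graphs cannot be extended beyond their graphical conditions. Ibeling and Icard (2020) axiomatize polynomial statements about causal probabilities for fixed finite state spaces. Ibeling et al. (2025) add summation, and show that a rich logical language with unrestricted ranges is undecidable. None of these results decides the equivalence of Definition 1.

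Kivva et al. (2026) show that the do-calculus is incomplete for a general form of identifiability. That problem asks whether an effect can be obtained from specified input distributions. Ours starts from two given formulas, and we make no claim that every identifiable quantity has a formula.

### 4.1 THE ALGORITHM

**Algorithm Normalize**$(\mathcal G,\varphi)$
**Input:** A causal graph and a formula
**Output:** The normal form of the formula

1. If $\varphi=1$, return $1$.
2. If $\varphi$ is a term, use T3 and Lemma 1 to write it as a quotient of two sums of products of blocks. Apply Sum-Out to each sum, divide and cancel.
3. If $\varphi$ is a product or an inverse, normalize its arguments and add or negate the exponents.
4. If $\varphi=\sum_i\psi$, return Sum-Out$(\{i\},\text{Normalize}(\mathcal G,\psi))$.

By Lemma 2 and Theorem 3, $\varphi\approx\psi$ if and only if Normalize$(\mathcal G,\varphi/\psi)$ returns $1$.

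Consider the graph $X\to M\to Y$ with $X\leftrightarrow Y$. Writing intervened indices after a semicolon, the normal form of $p(y\mid do(x))$ is

$$\sum_m Q[M](m;x)\,Q[Y](y;m).$$

On the right of Equation 1, the inner summand normalizes to $Q[XY](x',y;m)$. The index $x'$ is barren, and removing it leads to the same normal form. In contrast, $\sum_m p(y\mid x,m)\,p(m)$ normalizes to

$$Q[X](x)^{-1}\sum_{m,x'}Q[XY](x,y;m)\,Q[M](m;x')\,Q[X](x').$$

This monomial is different, so the formula fails in some positive finite model.

### 4.2 COMPLEXITY ANALYSIS

**Theorem 7** *Let $n$ be the total length of the graph and the formulas, with formulas written out in full.*

1. *Equivalence is decidable in polynomial time with an oracle for graph isomorphism, and hence in time $2^{(\log n)^{O(1)}}$.*
2. *Equivalent formulas are connected by $n^{O(1)}$ local transformations.*
3. *Graph isomorphism reduces in polynomial time to verification, even for the fixed graph $A\leftrightarrow B$.*

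**Proof:** Each term is replaced by expressions of size $O(|V|)$, in the sense of Lemma 2, and no later step duplicates a factor. All intermediate expressions therefore have size $O(n|V|)$. This also bounds the number of restarts in each call to Sum-Out. Each pass takes polynomial time, apart from tests of equality between primes.

To perform such a test, encode a prime as a colored graph. Start from its tree of nested sums and factors, with the root marked. Color each factor by the sign of its exponent, and each block $Q[S]$ also by $S$. Add a vertex for each index, colored by its type, and give each free index its own color. Join each index to the blocks that contain it and to the sum that binds it, if any. The role of an index in a block is determined by its type. Hence two primes are equal exactly when their colored graphs are isomorphic. Babai (2016) decides this in quasipolynomial time, which proves Part 1.

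Each use of Lemma 1, each rearrangement and each cancellation of equal primes takes polynomially many transformations. This proves Part 2.

For Part 3, let $\Gamma$ be an undirected graph. Take an index $a_u$ of type $A$ for each vertex and an index $b_e$ of type $B$ for each edge. Define

$$\varphi_\Gamma=\sum_{\text{all }a_u,\,b_e}\ \prod_{u\in e}p(a_u,b_e)^2 .$$

Each $p(a_u,b_e)$ is a block, and the squares prevent barren indices. The normal form has one prime for each component of $\Gamma$, and that prime encodes the component up to isomorphism. By Theorem 3, $p(b)\,\varphi_\Gamma/\varphi_{\Gamma'}$ is equivalent to $p(b\mid do(a))$ exactly when $\Gamma\cong\Gamma'$. $\square$

Parts 1 and 2 apply to inputs from any narrower grammar of formulas. Part 3 uses many indices of the same type, and we do not claim it for narrower grammars.

## APPENDIX: PROOF OF LEMMA 3

We expand each prime around the uniform model as a power series whose terms are indexed by finite diagrams. A denominator contributes arbitrarily many copies of some diagram, all attached to the same indices. A term with enough copies reveals which indices were summed last, and this permits an induction on depth.

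Three ingredients have earlier sources. Evans (2018) perturbs the uniform distribution to study hidden variable models. Lemma 4 adapts the independence of homomorphism densities (Erdős et al., 1979). The height defined below is a finite analogue of the rank that Schmidt (1983) introduced for graphs without infinite paths.

### A.1 DIAGRAMS AND EXPANSIONS

Give each node $v$ a private hidden variable, in addition to those of its bidirected edges. Introduce indices for all hidden variables. An *atom* is an expression $s_v(i;j,h)$. Its *head* $i$ has type $v$. The list $j$ has one index for each parent of $v$, and $h$ has one index for each hidden variable attached to $v$.

A *diagram* is a finite product of atoms, with repetitions allowed, in which some of the occurring indices are declared bound. All hidden indices must be bound. Diagrams are equal if they differ only in the names of bound indices and the order of atoms. The *degree* of a diagram is its number of atoms, and its *boundary* is its set of free indices. Its *skeleton* is the undirected graph on its bound indices in which two indices are adjacent when they share an atom.

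A diagram is *null* if some bound index occurs exactly once and that occurrence is a head. A *cluster* is a non-null diagram whose skeleton is nonempty and connected. Every atom contains a bound index, so each non-null diagram is uniquely a product of clusters with disjoint sets of bound indices.

A *setting* consists of a finite nonempty state space for each observed and hidden variable, a real table for each $s_v$, and an assignment to the free indices. We evaluate a diagram by averaging uniformly over its bound indices. A setting is *centered* if each $s_v$ sums to zero over its head. Null diagrams vanish in centered settings.

**Lemma 4** *Every nontrivial finite linear combination of distinct non-null diagrams is nonzero in some centered setting.*

**Proof:** We first show that all diagrams, null or not, are linearly independent over arbitrary settings. Suppose that a combination always vanishes. Let $I$ be the union of the boundaries. Let $B$ be a finite set of indices disjoint from $I$, with at least one of each type and with enough to name the bound indices of any one diagram. Use $I\cup B$ as the states, and assign each member of $I$ to itself.

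By replacing states with identical copies and taking limits, the combination also vanishes for weighted averages. Take weights $w$ that are zero on $I$. Averaging over unused indices has no effect, so a diagram $Y$ has the value

$$\sum_{f}\Big(\prod_{b\in B}w_{f(b)}\Big)\,Y^f .$$

Here $f$ ranges over the type-preserving maps $B\to B$, and $Y^f$ is the corresponding product of table entries. These polynomials are homogeneous in the weights of each type, with the same degrees for every $Y$. The combination is therefore zero as a polynomial in the weights and table entries. The coefficient of $\prod_{b\in B}w_b$ retains only the bijections $f$. For bijections, distinct diagrams give disjoint sets of products $Y^f$. Hence the combination is trivial.

Now take arbitrary tables $\sigma_v$, and let $s_v$ be $\sigma_v$ minus its average over the head. This setting is centered. A diagram in $s$ expands as the same diagram in $\sigma$, plus signed diagrams in which at least one head has been replaced by a fresh bound index. These extra diagrams are null. A nontrivial combination of non-null diagrams in $s$ is thus a nontrivial combination of diagrams in $\sigma$, and the first part applies. $\square$

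A *series* is a formal real linear combination of non-null diagrams whose boundaries lie in a fixed finite set. Equivalently, it is a power series in clusters. It has finitely many terms of each degree. We write $[Y]F$ for the coefficient of $Y$ in $F$.

For a finite set of indices $L$, define a linear map $E_L$ on series. It binds those members of $L$ that are free in a diagram, and gives zero if the result is null. This map preserves degrees. In a centered setting it corresponds to averaging over $L$.

Each prime $P$ has an *expansion* $\widehat P$, which is a series with constant term $1$. For depth $0$, put $\widehat P=1$. For a block $Q[S]$, multiply out $\prod_{v\in S}(1+s_v)$, using the indices of the block and one bound index for each hidden variable attached to $S$. Extend the expansion multiplicatively to monomials, and let the expansion of $\sum_K m$ be $E_K\widehat m$.

A centered setting and a small real number $z$ define a model of $\mathcal G$. Its hidden variables are uniform, and $\theta_v$ is $(1+zs_v)/N_v$ averaged over the private hidden variable of $v$. In this model, a monomial $m$ in primes has the value

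$$\Big(\prod_v N_v^{\beta_v(m)}\Big)\sum_{k\ge0}z^k\,\widehat m_k , \qquad (2)$$

where $\widehat m_k$ is the value of the part of $\widehat m$ of degree $k$. The integers $\beta_v(m)$ depend only on $m$. Equation 2 is immediate for blocks. For small $z$ it is preserved by products, inverses and finite sums, so it holds in general.

### A.2 HEIGHT AND WIDTH

Let $P=\sum_K m$ have depth $1$. Its *top diagram* is obtained by replacing each block $Q[S]$ with $\prod_{v\in S}s_v$, using fresh hidden indices for each block, and binding $K$. The *width* of $P$ is the number of bound indices in its top diagram. The width of a prime $\sum_L m$ of greater depth is $|L|$.

Fix an integer $C\ge1$. Until the final proof, we consider only primes of positive depth that have width at most $C$ and whose nested primes also have width at most $C$.

The *height* of a finite undirected graph is defined inductively. Only the empty graph has height $0$. A graph has height at most $d+1$ if, from each of its components, one can delete at most $C$ vertices and leave a graph of height at most $d$. By induction, passing to a subgraph cannot increase height. The *width* of a connected graph of height $d\ge1$ is the least number of vertices whose deletion leaves height less than $d$. It lies between $1$ and $C$. A cluster has the height and width of its skeleton.

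The *class* of a cluster is the triple consisting of its height, width and boundary. The *class* of a prime is the triple consisting of its depth, width and set of free indices.

**Lemma 5** *Let $P$ have class $(d,w,J)$. In each term of $\widehat P$, every cluster has height at most $d$ and boundary contained in $J$. The widths of the clusters of height $d$ in the term, counted with multiplicity, add to at most $w$.*

**Proof:** The statement about boundaries is clear. We show by induction that one can delete at most $w$ vertices from the skeleton of any term and leave height at most $d-1$. For $d=1$, the skeleton has at most $w$ vertices. For $P=\sum_L m$ of greater depth, deleting $L$ leaves the skeleton of a term of $\widehat m$. Its clusters have height at most $d-1$ by induction.

Since $w\le C$, every cluster of the original term has height at most $d$. A cluster of height $d$ must contain at least as many deleted vertices as its width. $\square$

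We will prove the following statement for every $d\ge1$.

> $(\mathrm H_d)$ If $F$ is a nontrivial linear combination of the expansions of distinct primes of one class $(d,w,J)$, then $[Z]F\neq0$ for some cluster $Z$ of that class.

The induction needs two more lemmas. The first provides coordinates in which primes become independent variables.

**Lemma 6** *Assume $(\mathrm H_1),\dots,(\mathrm H_d)$, and let $P_1,\dots,P_r$ be distinct primes of depth at most $d$. There are distinct clusters $y_1,\dots,y_r$, with $y_j$ in the class of $P_j$, and series $g_1,\dots,g_r\in\mathbb R[[y_1,\dots,y_r]]$ without constant terms, that have the following properties. Here $\overline P_j$ is $\widehat P_j$ with all other clusters set to zero.*

1. $\overline P_j(g_1,\dots,g_r)=1+y_j$.
2. *If $y_i$ occurs in $g_j$, its height is at most that of $y_j$, and its boundary is contained in that of $y_j$.*
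3. *There is an integer $b\ge1$ such that every term of every $g_j$ has at most $b$ factors of height $d$.*

**Proof:** Consider the given primes of one class. By hypothesis, their vectors of coefficients on the clusters of that class are linearly independent. We can therefore choose equally many clusters of the class so that the square matrix $([y_i]\widehat P_j)$ is invertible. Make this choice for each class.

We define the $g_j$ one class at a time, in increasing lexicographic order of depth, width and boundary size. Let $\mathbf P$ and $\mathbf y$ be the vectors of primes and chosen clusters of the current class $(e,w,J)$. By Lemma 5, a term that contains an entry of $\mathbf y$ contains no further factor of height $e$. Hence

$$\overline{\mathbf P}=\mathbf 1+A\mathbf y+\mathbf R,$$

where the matrix $A$ involves only clusters of height less than $e$. Again by Lemma 5, $\mathbf R$ involves only clusters of earlier classes, and all boundaries lie in $J$. The vector $\mathbf R$ has no constant term. The constant term of $A$ is invertible by our choice of clusters.

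Let $A(g)$ and $\mathbf R(g)$ be the results of substituting the series already defined. Put

$$\mathbf g=A(g)^{-1}\big(\mathbf y-\mathbf R(g)\big).$$

Property 1 holds by construction, and Property 2 follows by induction. For Property 3, $A(g)^{-1}$ contains no cluster of height $d$. Each term of $\mathbf R$ has at most $w$ factors of height $d$. Properties 2 and 3 for the earlier classes then bound the number of such factors in the terms of $\mathbf R(g)$. There are finitely many classes, so one bound $b$ serves for all. $\square$

**Lemma 7** *Let $f(t_1,\dots,t_r)$ be a nonzero real Laurent polynomial and let $M\ge1$. There are a term $t^\alpha$ of $f$ and a term $y^n$ of the series $f(1+y_1,\dots,1+y_r)$, both with nonzero coefficients, such that $n_j\ge1$ whenever $\alpha_j>0$ and $n_j\ge M$ whenever $\alpha_j<0$.*

**Proof:** We use induction on $r$, the case $r=0$ being trivial. Write $f=\sum_k t_r^kf_k$, and substitute $t_r=1+y_r$.

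If no negative $k$ occurs, let $n_r$ be the largest $k$ that occurs. The coefficient of $y_r^{n_r}$ is $f_{n_r}$, to which the induction hypothesis applies.

Otherwise, for large $n$ the coefficient of $y_r^n$ is $\sum_{k<0}\binom kn f_k$. For $k<0$, the quantity $(-1)^n\binom kn$ is a polynomial in $n$ of degree $-k-1$. These degrees are distinct, so the coefficient is a nonzero Laurent polynomial for all large $n$. Each of its terms occurs in some $f_k$ with $k<0$. Choose such an $n_r\ge M$ and apply the induction hypothesis. $\square$

### A.3 THE INDUCTION

**Lemma 8** *The statement $(\mathrm H_d)$ holds for every $d\ge1$.*

**Proof:** Let $P$ have class $(1,w,J)$. The atoms of each block in its top diagram are connected through hidden indices, and the blocks are connected through the summation indices. The top diagram is not null, because $P$ has no barren index. It is therefore a cluster of class $(1,w,J)$. It is also the only term of largest degree in $\widehat P$.

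The top diagram determines $P$, since the blocks are recovered by grouping the atoms that are connected through hidden indices. In a nontrivial combination, choose a prime with nonzero coefficient whose top diagram has the largest degree. No other prime can cancel that diagram. This proves $(\mathrm H_1)$.

Now assume $(\mathrm H_1),\dots,(\mathrm H_d)$. Let $F=\sum_P a_P\widehat P$, where all $a_P$ are nonzero and the primes $P=\sum_{L_P}m_P$ are distinct and have class $(d+1,w,J)$.

**Step 1: symmetrize the summands.** Choose one of the sets $L_P$ and call it $L$. Whenever $L_P$ has the same number of indices of each type as $L$, rename it so that $L_P=L$. Let $\pi$ range over the type-preserving permutations of $L$, and put

$$f=\sum_{P:\,L_P=L}a_P\sum_\pi \pi m_P .$$

Distinct primes give disjoint orbits of monomials. Hence $f$ is a nonzero formal Laurent polynomial in some primes $P_1,\dots,P_r$ of depth at most $d$. Each of these touches a member of $L$, and its free indices lie in $J\cup L$.

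Take $y_j$, $g_j$ and $b$ from Lemma 6. Write $\widehat f=f(\widehat P_1,\dots,\widehat P_r)$ and $\overline f=f(\overline P_1,\dots,\overline P_r)$. Then

$$\overline f(g_1,\dots,g_r)=f(1+y_1,\dots,1+y_r). \qquad (3)$$

**Step 2: find a term with many attached clusters.** Call a product $Y$ of the $y_j$ *$t$-heavy* if it satisfies three conditions:

1. Each member of $L$ lies in the boundaries of more than $t$ factors of height $d$, counted with multiplicity.
2. For each partition of $L$ into two nonempty parts, the boundary of some factor meets both parts.
3. Each member of $J$ lies in the boundary of some factor.

Every term of $f$ is the summand of a prime of class $(d+1,w,J)$. By Definition 3 and Lemma 7, the right side of Equation 3 therefore has a $t$-heavy term for every $t$.

Suppose that $Y$ is not $2C$-heavy, and substitute the $g_j$ into it. If $Y$ fails Condition 2 or 3, so does every resulting term, because boundaries can only shrink. Suppose instead that $Y$ fails Condition 1 at $l\in L$. By Lemma 6, a factor of height $d$ with $l$ in its boundary can arise only from another such factor, and each produces at most $b$ of them. In either case, no resulting term is $2Cb$-heavy.

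Equation 3 now shows that $\overline f$ has a $2C$-heavy term $Y$. In particular, $[Y]\widehat f\ne0$.

**Step 3: recover $L$ from the term.** Let $Z=E_LY$. Every member of $L$ occurs more than once in $Y$, so $Z$ is not null. The boundary of every factor of $Y$ meets $L$, so Condition 2 makes $Z$ connected. By Condition 3, its boundary is $J$.

We claim that if deleting a set $D$ of at most $C$ vertices from the skeleton of $Z$ leaves height at most $d$, then $L\subseteq D$. Suppose that $l\in L\setminus D$, and consider the component of $l$ after the deletion. Some further set $D'$ of at most $C$ vertices reduces its height below $d$. But more than $2C$ disjoint clusters of height $d$ are attached to $l$. One of them avoids $D\cup D'$ and survives intact in what remains of that component. This is a contradiction.

Deleting $L$ does leave height at most $d$, and $1\le|L|=w\le C$. By the claim, $Z$ has height $d+1$ and width $w$. Thus $Z$ is a cluster of class $(d+1,w,J)$.

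**Step 4: compute the coefficient.** Suppose that a term $Y'$ of some $\widehat m_P$ satisfies $E_{L_P}Y'=Z$. By Lemma 5, the clusters of $Y'$ have height at most $d$. The members of $L_P$ that occur in $Y'$ thus correspond to at most $w$ vertices of $Z$ whose deletion leaves height at most $d$. By Step 3, these vertices are exactly $L$. It follows that $L_P=L$ and $Y'=\pi Y$ for some $\pi$.

Conversely, $E_L(\pi Y)=Z$ for every $\pi$. Hence

$$[Z]F=\frac{[Y]\widehat f}{|\{\pi:\pi Y=Y\}|}\neq0 .$$

This proves $(\mathrm H_{d+1})$. $\square$

**Lemma 3** *Distinct monomials in primes are linearly independent over $\mathbb R$, as functions of the model and the assignment.*

**Proof:** Suppose that a finite combination $\sum_m a_m m$ vanishes identically. Choose $C$ at least as large as the width of every prime of positive depth that occurs in it, including nested primes.

Take any centered setting and apply Equation 2. Replacing each state of $v$ by $k_v$ copies multiplies $N_v$ by $k_v$ and leaves the value of every diagram unchanged. The $k_v$ are arbitrary positive integers. The combination therefore vanishes separately for each value $\beta$ of the exponent vector in Equation 2. Comparing powers of $z$ and applying Lemma 4 gives the formal identity

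$$\sum_{m:\ \beta(m)=\beta}a_m\widehat m=0 .$$

Let $P_1,\dots,P_r$ be the prime factors of positive depth of these monomials, and let $e_j(m)$ be the exponent of $P_j$ in $m$. For fixed $\beta$, these exponents determine $m$, because they determine the exponents of the primes of depth $0$.

By Lemma 8, we may apply Lemma 6. Set all clusters other than the $y_j$ to zero and substitute the $g_j$. This yields

$$\sum_{m:\ \beta(m)=\beta}a_m\prod_j(1+y_j)^{e_j(m)}=0 .$$

Distinct Laurent monomials in the variables $1+y_j$ are linearly independent, so every $a_m$ is zero. $\square$
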